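\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\fdr{\textsc{fdr}}
\def\fdp{\textsc{fdp}}
\def\fnr{\textsc{fnr}}
\def\fnp{\textsc{fnp}}
\def\risk{\mathrm{risk}}
\def\opt{\mathsf{R}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cD{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\cX{\mathcal{X}}
\def\bP{\mathbf{P}}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\eps{\varepsilon}

\begin{document}
\title{An Instance-Optimal Scan Procedure for Multiple Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $k$ of $n$ P-values are non-null, and that nothing is assumed about where they fall. We show that a product of spacings determines how many of them can be discovered, and we give one explicit procedure that discovers that many. The procedure scans all subsets of the P-values in quadratic time, and it controls the false discovery rate for every $n$ and every alternative. Under every alternative, its false non-discovery rate is within $\eps$ of the risk of an oracle that knows the alternative up to a bounded distortion of the unit interval, provided that the oracle faces more nulls by a factor polylogarithmic in $n/k$. For a fixed configuration of non-null P-values this factor is $(\log(n/k))^{1+o(1)}$, and no procedure can improve the exponent. As an application, we find the exact multiple testing boundary in sparse power-law location models with repeated effect sizes.
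\end{abstract}

\section{Introduction}

The procedure of \citet{bh} (BH) controls the false discovery rate (FDR) by rejecting the smallest P-values. Its optimality is well understood when small P-values are indeed the best evidence. \citet{ac} and \citet{rabinovich} proved lower bounds for threshold procedures in generalized Gaussian models. \citet{abraham} obtained the sharp minimax risk over all procedures in a class of models with monotone likelihood ratio.

Without monotonicity, the non-null P-values may gather away from the origin, behind many null ones. This happens in location models with heavy tails. \citet{chi} ran BH from several reference points. \citet{chen} proposed to scan over all intervals, and showed that this can improve on BH when the alternative distribution and the proportion of nulls are held fixed. Related procedures are due to \citet{zhao} and \citet{jiang}. These papers raise a basic question. Once we are willing to skip the smallest P-values, which signals can be discovered, and can one procedure discover them in every case?

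The usual answer is to estimate the local FDR \citep{suncai}, and this can be combined with finite-sample FDR control \citep{yang,marandon}. The resulting power guarantees require that a good score be learnable from the data, which is ensured by smoothness or by a restricted class of scores. In general the local FDR oracle is out of reach by a power of $n$, even in location models (Remark~\ref{rem:lfdr}). We answer the question with no assumption on the shape, smoothness, sparsity or dependence of the non-null P-values.

\subsection{Framework}

There are $n$ hypotheses, of which $n_0$ are true nulls and $k=n-n_0$ are not. The null P-values are iid uniform on $[0,1]$ and independent of the non-null ones. The non-null P-values have an arbitrary joint law, except that we take them to be distinct and positive. They form a $k$-point set $x\subset(0,1]$, which we call the \emph{configuration}.

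The order of the hypotheses carries no information, so we regard the data $\bP=\{P_1,\dots,P_n\}$ as a set. A procedure, possibly randomized, returns a subset $\cR\subset\bP$. Its false discovery and false non-discovery proportions are
\[
\fdp=\frac{|\cR\setminus x|}{|\cR|\vee1},\qquad \fnp=\frac{|x\setminus\cR|}{k},
\]
with expectations $\fdr$ and $\fnr$. Statements about the false non-discovery rate (FNR) assume $k\ge1$. We write $\risk_N(\cR,x)$ for $\fdr+\fnr$ when the configuration is $x$ and there are $N$ nulls.

\subsection{Threshold and interval procedures}

BH rejects the P-values in the longest interval $J=[0,t]$ satisfying $n|J|\le\alpha(|\bP\cap J|\vee1)$. The scan of \citet{chen} allows any interval $J$. Two P-values within $2\alpha/n$ of each other then force a rejection, so the FDR of that scan tends to one under the global null, a case that lies outside their asymptotic framework.

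One could demand that the interval be significant on its own, but this misses discoverable signals. For example, the non-null P-values may form many close pairs. No single pair need be surprising, and yet there may be far more such pairs than the nulls could produce. Both issues are resolved by scanning over subsets.

\subsection{The spacing scan}

The \emph{gaps} of a set $A=\{a_1<\dots<a_r\}\subset(0,1]$ are the $r$ intervals $(a_{j-1},a_j]$, where $a_0=0$. Define the following mixture of log-Cauchy densities on $(0,\infty)$:
\[
f(t)=\sum_{j\ge1}\frac{f_{4^j}(t)}{j(j+1)},\qquad f_b(t)=\frac{b}{\pi t\,(b^2+\log^2t)}.
\]
Given a level $\alpha\in(0,1)$, let
\[
w(A)=\prod_{J\text{ gap of }A}\frac\alpha5\,f(n|J|),\qquad w(\emptyset)=1 .
\]
The \emph{spacing scan} rejects a random subset $\cS\subset\bP$, drawn with probability proportional to $w(\cS)$. A deterministic variant is given in Remark~\ref{rem:det}.

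Drawing $\cS$ takes $O(n^2)$ evaluations of $f$. With $P_{(0)}=0$ and $z_0=1$, compute
\[
z_j=\sum_{0\le i<j}z_i\,\frac\alpha5 f\big(n(P_{(j)}-P_{(i)})\big),\qquad j=1,\dots,n.
\]
Choose the largest rejected rank $j\in\{0,\dots,n\}$ with probability proportional to $z_j$. Choose the preceding rejected rank with probability proportional to the corresponding term of $z_j$, and continue until rank $0$ is reached.

The law of $\cS$ has the form of a pinning model for a renewal process \citep{giacomin}. Spacings themselves have been used before in multiple testing, as raw estimates of the local FDR \citep{aubert,wadekar} and to locate clusters of P-values \citep{jiang}.

\subsection{Contribution and contents}

Section~\ref{sec:fdr} shows that the spacing scan controls the FDR in finite samples. Section~\ref{sec:fnr} characterizes the local minimax risk of every configuration, shows that the spacing scan attains it at a logarithmic price (Theorem~\ref{thm:main}, our main result), and shows that this price is necessary. Section~\ref{sec:power} treats power-law location models. Section~\ref{sec:disc} discusses limitations, and Section~\ref{sec:proofs} contains the proofs.

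Outside multiple testing, the closest work is that of \citet{lee}. For a known family of subsets planted in Bernoulli noise, they describe the minimax recoverable fraction, up to a constant factor in the noise, by a variant of the fractional expectation threshold. Theorem~\ref{thm:core} is a statement of that kind, and the core defined below plays the role of their onion decomposition of a planted graph. They do not consider FDR control, or adaptation by one procedure to every alternative, which is our main subject.

\section{False discovery rate}\label{sec:fdr}

The kernel satisfies $f*f\le5f$. This convolution inequality is what makes the following guarantee hold.

\begin{thm}\label{thm:fdr}
For every $n$ and every law of the non-null P-values, $\fdr(\cS)\le\alpha n_0/n$.
\end{thm}

\begin{rem}\label{rem:det}
The randomization can be removed with the e-BH procedure \citep{wang}, in the manner of \citet{ren}. Fix $\eta\in(0,1)$, run the scan at level $\eta^2\alpha/2$, and let $v_i=\E[\I\{P_i\in\cS\}/(|\cS|\vee1)\mid\bP]$. Reject the largest set $A$ such that $v_i\ge\eta^2/(2|A|)$ whenever $P_i\in A$. (Such sets are closed under unions.) Its $\fdp$ is at most $2\eta^{-2}\sum_{i\text{ null}}v_i$, so its FDR is at most $\alpha$.

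Its FNR exceeds that of $\cS$ by at most $3\eta$. Indeed, the non-nulls with $v_i\ge\eta/(2k)$ are all rejected unless there are fewer than $\eta k$ of them. For any other non-null, the event $\{P_i\in\cS,\ |\cS|\le2k\}$ has conditional probability at most $\eta$. Finally, $|\cS|>2k$ forces $\fdp\ge1/2$, which has probability at most $\eta$. The power bounds below therefore hold for this rule too, with $\eta$ small and different constants.
\end{rem}

\section{False non-discovery rate}\label{sec:fnr}

We need a benchmark for each individual alternative. An oracle that knows $x$ exactly makes no errors, so we blur its knowledge slightly. A \emph{warp} is a map $\phi:[0,1]\to[0,1]$ with
\[
\phi(0)=0,\qquad \tfrac12(t-s)\le\phi(t)-\phi(s)\le t-s\quad\text{for all } s<t.
\]
A warp makes no P-value larger and no cluster looser. For a law $Q$ on $k$-point configurations, the \emph{local minimax risk} with $N$ nulls is
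\[
\opt_N(Q)=\inf_{\cR}\,\sup_{\phi}\,\E_{X\sim Q}\big[\risk_N(\cR,\phi(X))\big].
\]
We write $\opt_N(x)$ when $Q$ is the point mass at $x$. The infimum is over all procedures. They may depend on $Q$, and they need not control the FDR under any other alternative. When $Q$ is the law of an iid sample from $G$, the alternatives involved are iid samples from $G\circ\phi^{-1}$, so the benchmark stays within the usual mixture model, conditioned on $k$.

For a finite set $A$, let
\[
W(A)=\prod_{J\text{ gap of }A}\frac1{|J|}.
\]
For $\lambda>0$, the \emph{core} $C_\lambda(x)$ is a subset $A\subset x$ maximizing $W(A)\lambda^{-|A|}$, with ties broken by a fixed rule. The fraction of $x$ left outside the core is
\[
\kappa_\lambda(x)=1-|C_\lambda(x)|/k .
\]
This deterministic quantity gives the local minimax risk, up to a constant factor in the number of nulls.

\begin{thm}\label{thm:core}
For every $\eps\in(0,1)$ there is $K=K(\eps)$ such that, for every configuration $x$ and every $N\ge1$,
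\[
\kappa_{N/K}(x)-\eps\ \le\ \opt_N(x)\ \le\ \kappa_{KN}(x)+\eps .
\]
\end{thm}

Lemma~\ref{lem:contains} shows what the core contains. It misses at most $\lambda\delta$ points of $x$ in $(0,\delta]$, which is the mechanism behind BH. It misses at most $1+\max(e\lambda\delta,\log\lambda)$ points in any interval of length $\delta$, which is the mechanism behind interval scans. It also misses at most $\lambda^2\delta$ disjoint pairs of diameter at most $\delta$, and similarly for larger groups.

The spacing scan finds the core without being told anything. Let
\[
s(x)=\frac1k\sum_{J\text{ gap of }x}\log(1+n|J|),\qquad \Lambda(s)=(2+s)\log^2(2+s).
\]
By concavity, $s(x)\le\log(1+n/k)$ for every $x$. Below, $\fnr(\cS,x)$ is the FNR of the spacing scan with configuration $x$ and $n$ hypotheses in total.

\begin{thm}\label{thm:scan}
For every $\alpha,\eps\in(0,1)$ there is $K=K(\alpha,\eps)$ such that, for all $n$, all $x$ and all $\lambda\ge K\Lambda(s(x))\,n$,
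\[
\sup_\phi\ \fnr(\cS,\phi(x))\le\kappa_\lambda(x)+\eps .
\]
\end{thm}

We can now state the main result.

\begin{thm}\label{thm:main}
For every $\alpha,\eps\in(0,1)$ there is $K=K(\alpha,\eps)$ such that the following hold for all $1\le k\le n$.

(a) For every configuration $x$ and every $N\ge K\Lambda(s(x))\,n$,
\[
\sup_\phi\ \fnr(\cS,\phi(x))\le\opt_N(x)+\eps .
\]

(b) For every law $Q$ and every $N\ge Kn\log^4(en/k)$,
\[
\sup_\phi\ \E_{X\sim Q}\big[\fnr(\cS,\phi(X))\big]\le\opt_N(Q)+\eps .
\]
\end{thm}

When $k/n$ is bounded below, as in \citet{chen}, the ratio $N/n$ is a constant, uniformly over all alternatives. It is always $n^{o(1)}$, and so it is invisible in phase diagrams drawn in powers of $n$. The constant $1/2$ in the definition of a warp can be replaced with any number in $(0,1)$, by the same proofs and with a different $K$.

In (a), the ratio is at most $(\log(n/k))^{1+o(1)}$ as $n/k\to\infty$. Since $m$ is arbitrary in the next result, no procedure achieves a smaller exponent.

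\begin{thm}\label{thm:price}
Fix an integer $m\ge5$. Let $k$ be a multiple of $m$ with $n/k\to\infty$, and let $N=\lceil n(\log(n/k))^{1-4/m}\rceil$. There are families $\cX_n$ of $k$-point configurations such that
\[
\sup_{x\in\cX_n}\opt_N(x)\to0,\qquad\text{while}\qquad \inf_\cR\sup_{x\in\cX_n}\risk_{n-k}(\cR,x)\to1 .
\]
\end{thm}

\section{Power-law location models}\label{sec:power}

Let $P_i=\bar\Psi(\mu_i+Z_i)$, where the $Z_i$ are iid with survival function $\bar\Psi$ and density $\psi(z)\asymp(1+|z|)^{-\gamma-1}$, for some $\gamma>0$. Let $k\sim n^{1-\beta}$ with $0<\beta<1$, and let $m$ divide $k$. For $r>0$, let $\Theta_n$ be the set of mean vectors with exactly $k$ nonzero entries, all at least $n^r$, that can be split into groups of $m$ equal values. The choice $m=1$ gives arbitrary effect sizes, and $m=k$ gives a sparse version of the common shift model of \citet{chen}. Define
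\[
r^*=\begin{cases}
\min\Big\{\dfrac\beta\gamma,\ \dfrac{\beta+m-1}{m(\gamma+1)-1}\Big\}&\text{if $m$ is fixed},\\[3mm]
\min\Big\{\dfrac\beta\gamma,\ \dfrac{1-a}{\gamma+1}\Big\}&\text{if $m\sim n^a$ with }0<a\le1-\beta .
\end{cases}
\]

\begin{thm}\label{thm:power}
If $r>r^*$, the FNR of the spacing scan at any fixed level tends to $0$ uniformly over $\Theta_n$. If $r<r^*$, then $\inf_\cR\sup_{\Theta_n}(\fdr+\fnr)\to1$.
\end{thm}

Thresholding needs $r\ge\beta/\gamma$, since otherwise far more than $k$ null statistics exceed $n^r$. A common shift lowers the boundary to $\beta/(\gamma+1)$. When $\beta>\gamma/(\gamma+1)$, even effect sizes that merely come in pairs lower it. The spacing scan attains all of these boundaries without being given $\beta$, $r$ or $m$.

\begin{rem}\label{rem:lfdr}
Take $m=1$ and $1/(\gamma+1)<r<\beta/\gamma$. An oracle that knows the set of effect sizes can reject every statistic within $\log n$ of one of them. It expects $O(kn^{1-r(\gamma+1)}\log n)=o(k)$ false discoveries, and its risk tends to $0$. Yet the minimax risk tends to $1$. Exact knowledge of the alternative is thus worth a power of $n$, which is why the benchmark in Theorem~\ref{thm:main} has to be blurred.
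\end{rem}

\section{Discussion}\label{sec:disc}

\citet{ay} showed that scanning beats thresholding for detecting a sparse power-law mixture. For multiple testing, the results above describe how far scanning can go. Any procedure that tolerates a bounded distortion of the alternative is limited to about the size of the core, and the spacing scan reaches that size.

The constants are not sharp, and we have not studied the procedure numerically. We expect it to be more conservative than BH when thresholding is appropriate. The $\fdp$ of a union is at most the sum of the $\fdp$s, so one may run BH at level $0.9\alpha$, run the spacing scan at level $0.1\alpha$, and reject both sets.

Uniformity of the nulls matters, since conservative nulls can form clusters of their own. If each null P-value has conditional density at most $b$ given the other P-values, the proof of Theorem~\ref{thm:fdr} gives $\fdr\le b\alpha$. Finally, we do not know the best power of the logarithm in Theorem~\ref{thm:main}(b). By Theorem~\ref{thm:price} it is at least $1$.

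\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:fdr}}

\begin{lem}\label{lem:kernel}
The function $f$ is a decreasing, log-convex probability density, and $f*f\le5f$. Moreover, for $j\ge1$ and $b=4^j$,
\begin{equation}\label{eq:flower}
f(t)\ge\frac{t^{-1+1/b}\,(1+t)^{-2/b}}{\pi b\,j(j+1)} .
\end{equation}
\end{lem}

\begin{proof}
Each $f_b$ is a density, and the mixture weights sum to one. For $b\ge4$, the function $q(u)=\log f_b(e^u)$ satisfies $|q'+1|\le1/4$ and $q''\ge-1/8$. Hence $f_b$ is decreasing, $f_b(t/2)\le2^{5/4}f_b(t)$, and $t^2(\log f_b)''(t)=(q''-q')(\log t)>0$. These three properties pass to sums. Therefore
\[
f*f(t)=2\int_0^{t/2}f(u)f(t-u)\,du\le2f(t/2)\le5f(t).
\]
Since $1+v^2\le e^{|v|}$, we have $f_b(t)\ge e^{-|\log t|/b}/(\pi bt)$. This gives \eqref{eq:flower}, by considering $t\le1$ and $t>1$ separately.
\end{proof}

Fix a set $A$ and consider $n\int w(A\cup\{t\})\,dt$. The integral over a gap $J$ of $A$ equals
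\[
w(A)\,\frac\alpha5\,\frac{f*f(n|J|)}{f(n|J|)}\le\alpha\,w(A).
\]
The integral over the part of $(0,1]$ to the right of $A$ is at most $w(A)\alpha/5$. Summing over these $|A|+1$ regions,
\begin{equation}\label{eq:insert}
\int_0^1\frac{w(A\cup\{t\})}{|A|+1}\,dt\le\frac\alpha n\,w(A).
\end{equation}
Let $P_i$ be null and put $\bP_{-i}=\bP\setminus\{P_i\}$. Dropping the sets that contain $P_i$ from the normalizing sum gives
\[
\E\Big[\frac{\I\{P_i\in\cS\}}{|\cS|\vee1}\ \Big|\ \bP\Big]
\le\frac{\sum_{A\subset\bP_{-i}}w(A\cup\{P_i\})/(|A|+1)}{\sum_{A\subset\bP_{-i}}w(A)} .
\]
Given $\bP_{-i}$, the variable $P_i$ is uniform. By \eqref{eq:insert}, the right-hand side has expectation at most $\alpha/n$. Summing over the nulls proves the theorem. \qed

\subsection{Some preliminaries}

By maximality, the core $C=C_\lambda(x)$ satisfies
\begin{align}
W(C)&\ge\lambda^{|U|}\,W(C\setminus U)&&\text{for all }U\subset C,\label{eq:stable}\\
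W(C\cup U)&\le\lambda^{|U|}\,W(C)&&\text{for all }U\subset x\setminus C.\label{eq:closed}
\end{align}
We call any subset of $x$ with property \eqref{eq:closed} \emph{$\lambda$-closed}.

Let $T$ and $U$ be disjoint finite sets, with $u=|U|$. A gap of $T\cup U$ is \emph{new} if it is not a gap of $T$. Each new gap has an endpoint in $U$, so there are at most $2u$ of them. At most $u$ gaps of $T$ are \emph{split} by $U$, and
\begin{equation}\label{eq:ratio}
\frac{W(T\cup U)}{W(T)}=\frac{\prod_{B\text{ split}}|B|}{\prod_{J\text{ new}}|J|}.
\end{equation}
From the new gaps, discard one longest piece of each split gap. Exactly $u$ gaps $J_1,\dots,J_u$ remain, which we call \emph{free}.

\begin{lem}\label{lem:gaps}
(a) $W(T\cup U)\ge W(T)W(U)$ and $W(U)\ge u^u$.

(b) $W(T\cup U)/W(T)\le\prod_{i=1}^u(2/|J_i|)$ and $w(T\cup U)/w(T)\ge\prod_{i=1}^u\frac\alpha5f(n|J_i|)$.
\end{lem}

\begin{proof}
The gap ending at a given point can only shrink when points are added. Together with the AM--GM inequality, this gives (a). If a gap is cut into $j+1$ pieces, the longest has at least a fraction $1/(j+1)\ge2^{-j}$ of its length. This gives the first bound in (b). The second holds because $f$ is decreasing.
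\end{proof}

\begin{lem}\label{lem:contains}
Let $O=x\setminus C_\lambda(x)$.

(a) Suppose that $O\cap(0,\delta]$ contains $c$ disjoint groups of $m$ points, and that in each group the product of the $m-1$ consecutive differences is at most $\omega$. Then $c\le\lambda^m\delta\omega$. (For $m=1$, take $\omega=1$.)

(b) An interval of length $\delta$ contains at most $1+\max(e\lambda\delta,\log\lambda)$ points of $O$.

(c) If $\lambda\delta<1$, no point of $O$ is within $\delta$ of $C_\lambda(x)\cup\{0\}$.
\end{lem}

\begin{proof}
By \eqref{eq:closed} and Lemma~\ref{lem:gaps}(a), $W(U)\le\lambda^{|U|}$ for every $U\subset O$.

For (a), let $U$ be the union of the groups. The gaps of $U$ ending at the leftmost points of the groups have total length at most $\delta$. Hence $\lambda^{cm}\ge W(U)\ge(c/\delta)^c\omega^{-c}$.

For (b), if the interval contains $u\ge2$ points of $O$, then $((u-1)/\delta)^{u-1}\le\lambda^u$. So $u-1>e\lambda\delta$ implies $e^{u-1}\le\lambda$.

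For (c), inserting one point at distances $a$ and $b$ from its left and right neighbors multiplies $W$ by $1/a+1/b$, where $b=\infty$ if there is no right neighbor. Now apply \eqref{eq:closed}.
\end{proof}

All our lower bounds come from the next lemma. Its overlap calculation is of the kind used by \citet{mossel} to prove the spread lemma. To turn that calculation into a bound on $\fdr+\fnr$, we use half of the nulls as decoys.

\begin{lem}\label{lem:decoy}
Consider a random $k$-point configuration and a random element $H$, jointly independent of $N$ nulls. Suppose that $H$ determines $k-\ell$ of the non-null P-values, and that the others, $Y_1,\dots,Y_\ell$, have a joint density given $H$. For $U\subset[\ell]$, let $p_U$ be the conditional density of $(Y_i)_{i\in U}$. Set
\[
\Delta=\E\log\sum_{U\subset[\ell]}(2/N)^{|U|}\sum_\sigma p_U(Y_\sigma),
\]
where $\sigma$ ranges over injections $U\to[\ell]$, $Y_\sigma=(Y_{\sigma(i)})_{i\in U}$, and $U=\emptyset$ contributes $1$. Then every procedure satisfies
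\[
\E[\fdp+\fnp]\ge\frac\ell k-\frac\ell N-\sqrt{2\Delta/k}.
\]
If the $Y_i$ form groups that are independent given $H$, then
\begin{equation}\label{eq:groups}
\Delta\le\sum_{\emptyset\ne U\text{ within one group}}(2/N)^{|U|}\ \E\sum_\sigma p_U(Y_\sigma),
\end{equation}
where $\sigma$ still ranges over all injections $U\to[\ell]$.
\end{lem}

\begin{proof}
We may assume $\ell\ge1$. Suppose that the procedure makes $R$ rejections, $S$ of them among the $Y_i$. If $R\le k$, then $\fnp\ge(\ell-S)/k$. If $R>k$, then $\fdp\ge1-(k-\ell+S)/R\ge\ell/k-S/R$. In both cases,
\begin{equation}\label{eq:pointwise}
\fdp+\fnp\ge\frac\ell k-\frac S{R\vee k}.
\end{equation}

Let $M=\lfloor N/2\rfloor$. Give the sign $+1$ to the $Y_i$ and to $M$ nulls, the sign $-1$ to $M$ other nulls, and the sign $0$ to all other P-values. If a null is left over, include it in $H$. Let $\Gamma$ be the sum of the signs of the rejected P-values, divided by $R\vee k$. The two sets of signed nulls are exchangeable, so $\E\Gamma=\E[S/(R\vee k)]$.

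Let $\E_0$ refer to the law under which the $Y_i$ are replaced with independent uniforms. Under this law, given $H$, the set of P-values and the rejection set, the $2M+\ell$ nonzero signs are arranged uniformly at random. Their average is $\ell/(2M+\ell)\le\ell/N$. Hoeffding's bound on the moment generating function also holds for sampling without replacement \citep[Theorem~4]{hoeffding}. Since $R/(R\vee k)^2\le1/k$, it gives
\[
\log\E_0e^{t\Gamma}\le t\ell/N+t^2/(2k),\qquad t>0.
\]

Given $H$, the $M+\ell$ values with sign $+1$, listed in random order, have density
\[
L(y)=\frac1{(M+\ell)_\ell}\sum_{\tau}p_{[\ell]}(y_\tau).
\]
Here $\tau$ ranges over injections $[\ell]\to[M+\ell]$, and $(a)_j$ is the falling factorial. The Kullback--Leibler divergence between the two laws of $H$ and the signed data is $\E\log L$. Classify each $\tau$ by the set $U$ of indices that it sends to the $Y_i$, and integrate out the nulls:
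\[
\E[L\mid H,Y]=\sum_U\frac{(M)_{\ell-|U|}}{(M+\ell)_\ell}\sum_\sigma p_U(Y_\sigma).
\]
The coefficient is at most $(M+1)^{-|U|}\le(2/N)^{|U|}$. By Jensen's inequality, $\E\log L\le\Delta$. The variational formula for the divergence now gives $t\,\E\Gamma\le\Delta+t\ell/N+t^2/(2k)$. Optimizing over $t$ and using \eqref{eq:pointwise} proves the first claim.

For \eqref{eq:groups}, factor $p_U$ over the groups, drop the requirement that different groups have disjoint images under $\sigma$, and use $\log(1+z)\le z$.
\end{proof}

We next show that a random warp hides everything outside a closed set.

\begin{lem}\label{lem:hide}
Let $T\subset x$ be $\lambda$-closed. Let $\cD$ be a finite family of subintervals of $(0,1]$ that covers each point at most $D\ge1$ times, and let $\nu$ be a measure on $(0,1]$ of mass at most $k$. Suppose that every interval $J=(a,b]$ with both endpoints in $x\cup\{0\}$, and at least one in $x\setminus T$, contains a member of $\cD$ of length at least $|J|/(4+4\nu(J))$. Define the random warp
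\[
\phi(t)=t-\frac1{2D}\sum_{I\in\cD}\xi_I\,|I\cap(0,t]|,
\]
where the $\xi_I$ are iid uniform on $[0,1]$. Then every procedure satisfies
\[
\E\,\risk_N(\cR,\phi(x))\ge1-\frac{|T|}k-6\Big(\frac{D^2\lambda}N\Big)^{1/8}.
\]
\end{lem}

\begin{proof}
Put $\rho=128D^2\lambda/N$. We may assume $\rho\le1$, since otherwise the bound is negative. Let $\ell=k-|T|$. Closedness and Lemma~\ref{lem:gaps}(a) give $\ell\le\lambda$.

The \emph{blocks} are the gaps of $T$, together with the part of $(0,1]$ to the right of $T$. Let $H_0$ consist of the $\xi_I$ for which $I$ is not contained in a block. Given $H_0$, the increments of $\phi$ in different blocks are independent. Let $H$ consist of $H_0$ and the lengths $|\phi(B)|$ for all gaps $B$ of $T$. Then $H$ determines $\phi(T)$. Let $Y_1<\dots<Y_\ell$ be the points of $\phi(x\setminus T)$.

Fix $U\subset x\setminus T$, which we identify with a subset of $[\ell]$. Each new gap $J$ of $T\cup U$ contains an interval $I_J\in\cD$ as in the hypothesis. The variable $\xi_{I_J}$ is not part of $H_0$, and it affects the image length of no other new gap. So, given $H_0$, the lengths $|\phi(J)|$ of the new gaps in any one block have a joint density bounded by
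\[
\prod_J\frac{2D}{|I_J|}\le\prod_J\frac{8D(1+\nu(J))}{|J|}.
\]
In a split gap $B$ we also condition on the sum $|\phi(B)|$ of these lengths. This divides the bound by $h_B(|\phi(B)|)$, where $h_B$ is the density of $|\phi(B)|$ given $H_0$. Since $h_B$ is supported in $[0,|B|]$,
\[
\E\big[1/h_B(|\phi(B)|)\ \big|\ H_0\big]\le|B|.
\]
The passage from lengths to positions has unit Jacobian. Thus $p_U$ exists, and independence of the blocks, \eqref{eq:ratio} and closedness give
\[
\E\|p_U\|_\infty\le\frac{W(T\cup U)}{W(T)}\prod_{J\text{ new}}8D(1+\nu(J))
\le e^{\delta k}\Big(\frac{64D^2\lambda}{\delta^2}\Big)^{|U|}
\]
for any $\delta\in(0,1]$. In the last step we used $1+v\le e^{\delta v}/\delta$, and the fact that the at most $2|U|$ new gaps are disjoint.

Only increasing injections $\sigma$ contribute to $\Delta$. By Jensen's inequality,
\[
\Delta\le\delta k+\log\sum_{u=0}^\ell\binom\ell u^2(\rho/\delta^2)^u
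\le\delta k+2\ell\log(1+\sqrt\rho/\delta).
\]
Taking $\delta=\rho^{1/4}$ gives $\Delta\le3k\rho^{1/4}$. We conclude with Lemma~\ref{lem:decoy}, since
\[
\ell/N+\sqrt{2\Delta/k}\le\rho/128+\sqrt6\,\rho^{1/8}\le6(D^2\lambda/N)^{1/8}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}

\emph{Lower bound.} Apply Lemma~\ref{lem:hide} with $\lambda=N/K$ and $T=C_\lambda(x)$. Let $\cD$ consist of the gaps of $x$, so that $D=1$, and let $\nu$ be the counting measure on $x$. The hypothesis holds because $J$ is a union of $\nu(J)$ gaps of $x$. It suffices to take $K\ge(6/\eps)^8$.

\emph{Upper bound.} Let $\lambda=KN$, $C=C_\lambda(x)$ and $\eta=(\eps/4)^2$. If $|C|<\sqrt\eta\,k$, reject nothing. The risk is then $1\le\kappa_\lambda(x)+\eps$.

Otherwise, call a set of $|C|$ P-values a \emph{match} if, for each $j$, the length of its $j$th gap is between $1/2$ and $1$ times that of the $j$th gap of $C$. The set $\phi(C)$ is a match. The procedure rejects any one match.

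Choose a set $U\subset C$ of $u$ positions to be filled by nulls. There are at most $2^k$ ways to fill the other positions, in order, with non-nulls, and at most $N^u$ ways to fill $U$. Let $J_1,\dots,J_u$ be the free gaps of $C$ relative to $C\setminus U$. The corresponding differences in the candidate match are an affine function of its $u$ nulls, with unit Jacobian. So the candidate is a match with probability at most
\[
\prod_{i=1}^u\frac{|J_i|}2\le\frac{W(C\setminus U)}{W(C)}\le\lambda^{-u},
\]
by Lemma~\ref{lem:gaps}(b) and \eqref{eq:stable}. The probability that some match contains more than $\eta k$ nulls is therefore at most $4^kK^{-\eta k}$. This is at most $\eta$ when $K\ge(4/\eta)^{1/\eta}$. Outside that event, $\fdp\le\sqrt\eta$ and $\fnp\le\kappa_\lambda(x)+\eta$. The risk is thus at most $\kappa_\lambda(x)+\sqrt\eta+3\eta\le\kappa_\lambda(x)+\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:scan}}

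Fix a warp $\phi$, and write $C=\phi(C_\lambda(x))$ and $s=s(x)$. By \eqref{eq:stable} and \eqref{eq:ratio},
\begin{equation}\label{eq:warped}
W(C)\ge(\lambda/2)^{|U|}\,W(C\setminus U)\qquad\text{for all }U\subset C.
\end{equation}
Since $t\mapsto\log(1+nt)$ is increasing and subadditive, we also have
\begin{equation}\label{eq:range}
\sum_{J\text{ gap of }C}\log(1+n|J|)\le ks .
\end{equation}
Let $\theta=2e/\eps$, and let $T\subset C$ maximize $w(T)\theta^{-|T|}$. We show that $T$ contains nearly all of $C$, and then that $\cS$ contains nearly all of $T$.

\emph{Step 1.} Let $u=|C\setminus T|$, and let $J_1,\dots,J_u$ be the free gaps of $C$ relative to $T$. By Lemma~\ref{lem:gaps}(b) and \eqref{eq:warped}, $\prod_i(n|J_i|)^{-1}\ge(\lambda/4n)^u$. Take the least $j\ge1$ such that $b=4^j\ge4s/\eps$. The maximality of $T$, Lemma~\ref{lem:gaps}(b), \eqref{eq:flower} and \eqref{eq:range} give
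\[
\theta^u\ge\frac{w(C)}{w(T)}\ge\bigg[\frac{\alpha\,(\lambda/4n)^{1-1/b}}{5\pi b\,j(j+1)}\bigg]^ue^{-2ks/b}.
\]
We have $b/(b-1)\le4/3$ and $(bj(j+1))^{1/(b-1)}\le2$. So the bracket is at least $e\theta$ as soon as
\[
\lambda\ge8\,(5\pi e\theta/\alpha)^{4/3}\,b\,j(j+1)\,n .
\]
Since $b\le4+16s/\eps$, this follows from $\lambda\ge K\Lambda(s)n$ for a suitable $K(\alpha,\eps)$. We conclude that $u\le2ks/b\le\eps k/2$.

\emph{Step 2.} Condition on $\bP$. Insert a point into a set $A$, at distances $a$ and $a'$ from its left and right neighbors in $A\cup\{0\}$. This multiplies $w(A)$ by
\[
\frac\alpha5\,\frac{f(na)f(na')}{f(na+na')},
\]
or by $\frac\alpha5f(na)$ if there is no right neighbor. Because $f$ is log-convex and decreasing, this factor can only increase when $A$ is enlarged. Telescoping gives $w(A\cup A')\,w(A\cap A')\ge w(A)\,w(A')$ for all $A,A'\subset\bP$. Under this condition, the FKG inequality \citep{fkg} states that any two decreasing functions of $\cS$ are nonnegatively correlated. (Log-convexity is used in the same way for renewal processes by \citet{burton}.)

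Both $|T\setminus\cS|$ and $\I\{\cS\subset T\}$ are decreasing. Using Jensen's inequality as well,
\[
\E|T\setminus\cS|\le\E\big[\,|T\setminus\cS|\ \big|\ \cS\subset T\big]
\le\log\sum_{A\subset T}e^{|T\setminus A|}\,\frac{w(A)}{w(T)}
\le k\log(1+e/\theta)\le\frac{\eps k}2 .
\]
The third inequality uses $w(A)\le\theta^{-|T\setminus A|}w(T)$. Combined with Step 1, this gives $\E|C\setminus\cS|\le\eps k$, which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Part (a) follows from Theorem~\ref{thm:scan} and the lower bound in Theorem~\ref{thm:core}, each applied with $\eps/2$.

For (b), we need a random warp whose law does not depend on the realized configuration. We prove the claim with $3\eps$ in place of $\eps$. Let $\lambda=K_1\Lambda(\log(1+n/k))\,n$, with $K_1=K_1(\alpha,\eps)$ large enough that $\lambda\ge k$ and that Theorem~\ref{thm:scan} applies to every $x$. Put $\tau=\eps^2k^2/(12\lambda^3)$, so that $\lambda\tau<1$ and $\tau<1/k$.

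Let $\cD$ consist of all dyadic subintervals of $(0,1]$ with length in $(\tau/4,1/k]$, and let $\nu$ be $k$ times Lebesgue measure. Each point is covered at most
\[
D=1+\log_2\big(4/(k\tau)\big)\le K_2\log(en/k)
\]
times, where $K_2=K_2(\alpha,\eps)$. An interval $J$ contains a dyadic interval with length in $(d/2,d]$, where $d=\min(|J|/2,1/k)$. If $|J|>\tau$, that interval belongs to $\cD$ and has length at least $|J|/(4+4\nu(J))$.

It remains to handle shorter intervals. Fix $x$, and let $C=C_\lambda(x)$. Let $F$ be the set of points of $x\setminus C$ that lie within $\tau$ of another point of $x\cup\{0\}$, and let $q=|F|$. By Lemma~\ref{lem:contains}(c), each point of $F$ is within $\tau$ of another point of $F$. So $F$ contains at least $q/3$ disjoint pairs of diameter at most $\tau$. Lemma~\ref{lem:contains}(a) gives $q\le3\lambda^2\tau$.

Let $T$ maximize $W(T)(e\lambda)^{-|T|}$ subject to $C\cup F\subset T\subset x$. Then $T$ is $e\lambda$-closed. With $t=|T\setminus C|$, \eqref{eq:closed} and Lemma~\ref{lem:gaps}(a) give
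\[
\lambda^t\ge\frac{W(T)}{W(C\cup F)}\cdot\frac{W(C\cup F)}{W(C)}\ge(e\lambda)^{t-q}q^q .
\]
If $q=0$, then $t=0$. Otherwise, $t\le q\log(e\lambda/q)\le2\sqrt{q\lambda}\le\eps k$.

Since $T\supset C\cup F$, every interval $J$ in the hypothesis of Lemma~\ref{lem:hide} has length greater than $\tau$. The lemma therefore gives, for every procedure and every $x$,
\[
\E\,\risk_N(\cR,\phi(x))\ge\kappa_\lambda(x)-\eps-6(eD^2\lambda/N)^{1/8}.
\]
We have $D^2\lambda=O(n\log^4(en/k))$, so the last term is at most $\eps$ when $K$ is large. The law of $\phi$ does not involve $x$. Integrating over $Q$ thus yields $\opt_N(Q)\ge\E\kappa_\lambda(X)-2\eps$. On the other hand, Theorem~\ref{thm:scan} gives $\E\,\fnr(\cS,\phi(X))\le\E\kappa_\lambda(X)+\eps$ for every warp $\phi$. \qed

\subsection{Proof of Theorem~\ref{thm:price}}

We build groups of $m$ points whose spacings have a fixed product, up to constants, but unpredictable individual scales. Implied constants may depend on $m$.

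Let $v=n/k$ and $L=\lfloor\log v+(m-3)\log\log v\rfloor$. Let $\cL$ be the set of integer vectors $(l_1,\dots,l_{m-1})$ with sum $L$ and all entries at least $L/m$. Then $|\cL|\asymp(\log v)^{m-2}$. Draw $k/m$ independent groups as follows. The leftmost point is uniform on $(0,1/2]$. The consecutive differences are $\zeta_ie^{-l_i}/n$, where $l$ is uniform on $\cL$ and the $\zeta_i$ are uniform on $[1/2,1]$, all independently. Let $\cX_n$ be the set of possible outcomes with $k$ distinct points. Each group has diameter at most $\delta=me^{-L/m}/n$, and its differences have product at most $\omega=e^{-L}n^{1-m}$.

\emph{The oracle succeeds.} Fix $K$ and let $\lambda=KN$. Then $\lambda\delta\to0$. By Lemma~\ref{lem:contains}(c), each group eventually lies entirely inside or entirely outside the core. By Lemma~\ref{lem:contains}(a), the number of groups outside is at most $\lambda^m\omega=O(K^mk/\log v)$. So $\kappa_{KN}\to0$ uniformly on $\cX_n$. Theorem~\ref{thm:core} gives the first claim.

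\emph{No single procedure succeeds.} Apply Lemma~\ref{lem:decoy} with $\ell=k$, trivial $H$, and $n-k$ nulls. Let $U$ be a nonempty set of $u$ indices within one group.

Suppose first that $u<m$. Given $l$, each of the $u-1$ differences of $U$ includes its own independent term with density at most $2ne^{l_i}$. At least one index $i$ is unused, so $\|p_U\|_\infty\le2^un^{u-1}e^{L-L/m}$. If $u=m$, different vectors $l$ give disjoint supports, because $e>2$. So $\|p_U\|_\infty\le2^mn^{m-1}e^L/|\cL|$. In both cases,
\[
n^{-u}\|p_U\|_\infty=O\big(1/(k\log v)\big).
\]

Also, $p_U(Y_\sigma)=0$ unless $Y_\sigma$ has diameter at most $\delta$. The number of other groups that come within $\delta$ of a given $Y_i$ is dominated by a binomial variable with parameters $k$ and $6\delta$. Its moments are bounded, since $k\delta\to0$. So the expected number of contributing injections $\sigma$ is $O(k)$. There are $O(k)$ sets $U$, and \eqref{eq:groups} gives $\Delta=O(k/\log v)$. Every procedure therefore has average risk at least $1-o(1)$. Rejecting nothing has risk $1$. \qed

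\subsection{Proof of Theorem~\ref{thm:power}}

Write $\mu=n^r$.

\emph{Upper bound.} By Theorem~\ref{thm:scan}, it suffices to show that $\E\kappa_\lambda\to0$ uniformly over $\Theta_n$, for $\lambda=n\log^2n$. Call a non-null P-value \emph{typical} if $|Z_i|\le\log n$. Each is typical with probability $1-o(1)$. Typical P-values are at most $\delta_0=O(\mu^{-\gamma})$. Those of one group lie in an interval of length $\delta_1=O(\mu^{-\gamma-1}\log n)$.

If $r>\beta/\gamma$, Lemma~\ref{lem:contains}(a), applied to singletons, shows that the core misses at most $\lambda\delta_0=o(k)$ typical points. So suppose that $r^*<r\le\beta/\gamma$.

If $m$ is fixed, then $r>r^*$ reads
\[
(\beta-r\gamma)+(m-1)\big(1-r(\gamma+1)\big)<0 .
\]
The first term is nonnegative, so $r(\gamma+1)>1$ and $\lambda\delta_1\to0$. By Lemma~\ref{lem:contains}(c) and (a), the core contains all but $\lambda^m\delta_0\delta_1^{m-1}=o(k)$ of the groups whose members are all typical. The expected number of other groups is $o(k)$.

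If $m\sim n^a$, then $1-r(\gamma+1)<a$. By Lemma~\ref{lem:contains}(b), the core misses at most $1+\max(e\lambda\delta_1,\log\lambda)=o(m)$ typical points of each group.

\emph{Lower bound.} Place the non-nulls at random indices, and draw the $k/m$ group means independently and uniformly from $[\mu,2\mu]$. A P-value with effect size $\theta$ has density $g_\theta(t)=\psi(z-\theta)/\psi(z)$, where $z=\bar\Psi^{-1}(t)$. Let $\bar g=\mu^{-1}\int_\mu^{2\mu}g_\theta\,d\theta$. For $\theta\in[\mu,2\mu]$,
\[
g_\theta\le b_1=O(\mu^{\gamma+1}),\qquad \bar g\le b_0=O(\mu^\gamma).
\]
The first bound follows from $1+|z|\le(1+|z-\theta|)(1+\theta)$. For the second, use $\bar g\le1/(\mu\psi(z))$ when $|z|\le4\mu$, and $g_\theta=O(1)$ otherwise. In particular, $\E g_\theta(Y_i)=\int g_\theta\,\bar g\le b_0$ for each fixed $\theta$ and each non-null P-value $Y_i$. We apply Lemma~\ref{lem:decoy} with $\ell=k$ and $n-k$ nulls, and we must show that $\Delta=o(k)$.

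Let $m$ be fixed, and take $H$ trivial. For a set $U$ of $u$ indices within one group,
\[
p_U(y)=\frac1\mu\int_\mu^{2\mu}\prod_{i\in U}g_\theta(y_i)\,d\theta .
\]
Suppose that the image of $\sigma$ meets $q$ groups. Keep one factor from each of these groups and bound the others by $b_1$. Independence of the groups gives $\E\,p_U(Y_\sigma)\le b_0^qb_1^{u-q}$. There are $O(k^q)$ such injections. So \eqref{eq:groups} yields
\[
\Delta/k=O\Big(\max_{1\le q\le u\le m}(kb_0/n)^q\,(b_1/n)^{u-q}\Big).
\]
The condition $r<r^*$ implies both $kb_0/n\to0$ and $(kb_0/n)(b_1/n)^{m-1}\to0$. Hence $\Delta=o(k)$.

Now let $m\sim n^a$, and let $H$ consist of the effect sizes $\theta_1,\dots,\theta_k$. Given $H$, the $Y_i$ are independent. Applying \eqref{eq:groups} to singletons gives
\[
\Delta\le\frac2{n-k}\sum_{i,j}\E\,g_{\theta_i}(Y_j)\le\frac{2k\,(mb_1+kb_0)}{n-k}=o(k),
\]
because $a+r(\gamma+1)<1$ and $r\gamma<\beta$. In both cases the minimax risk is at least $1-o(1)$, and rejecting nothing has risk $1$. \qed

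\begin{thebibliography}{99}

\bibitem[Abraham et~al.(2024)]{abraham}
Abraham, K., I.~Castillo, and E.~Roquain (2024). Sharp multiple testing boundary for sparse sequences. \emph{Annals of Statistics} 52. arXiv:2109.13601.

\bibitem[Arias-Castro and Chen(2017)]{ac}
Arias-Castro, E. and S.~Chen (2017). Distribution-free multiple testing. \emph{Electronic Journal of Statistics} 11. arXiv:1604.07520.

\bibitem[Arias-Castro and Ying(2018)]{ay}
Arias-Castro, E. and A.~Ying (2018). Detection of sparse mixtures: higher criticism and scan statistic. arXiv:1802.08715.

\bibitem[Aubert et~al.(2004)]{aubert}
Aubert, J., A.~Bar-Hen, J.-J. Daudin, and S.~Robin (2004). Determination of the differentially expressed genes in microarray experiments using local FDR. \emph{BMC Bioinformatics} 5, 125.

\bibitem[Benjamini and Hochberg(1995)]{bh}
Benjamini, Y. and Y.~Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society B} 57, 289--300.

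\bibitem[Burton and Waymire(1986)]{burton}
Burton, R. and E.~Waymire (1986). A sufficient condition for association of a renewal process. \emph{Annals of Probability} 14, 1272--1276.

\bibitem[Chen et~al.(2018)]{chen}
Chen, S., A.~Ying, and E.~Arias-Castro (2018). A scan procedure for multiple testing. arXiv:1808.00631.

\bibitem[Chi(2007)]{chi}
Chi, Z. (2007). On the performance of FDR control: constraints and a partial solution. \emph{Annals of Statistics} 35, 1409--1431.

\bibitem[Fortuin et~al.(1971)]{fkg}
Fortuin, C., P.~Kasteleyn, and J.~Ginibre (1971). Correlation inequalities on some partially ordered sets. \emph{Communications in Mathematical Physics} 22, 89--103.

\bibitem[Giacomin(2007)]{giacomin}
Giacomin, G. (2007). \emph{Random Polymer Models}. Imperial College Press.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

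\bibitem[Jiang and Morgenthaler(2024)]{jiang}
Jiang, Z. and S.~Morgenthaler (2024). Multiple testing using uniform filtering of ordered p-values. arXiv:2402.03192.

\bibitem[Lee et~al.(2025)]{lee}
Lee, D., F.~Pernice, A.~Rajaraman, and I.~Zadik (2025). The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.

\bibitem[Marandon et~al.(2024)]{marandon}
Marandon, A., L.~Lei, D.~Mary, and E.~Roquain (2024). Adaptive novelty detection with false discovery rate guarantee. \emph{Annals of Statistics} 52. arXiv:2208.06685.

\bibitem[Mossel et~al.(2022)]{mossel}
Mossel, E., J.~Niles-Weed, N.~Sun, and I.~Zadik (2022). A second moment proof of the spread lemma. arXiv preprint.

\bibitem[Rabinovich et~al.(2017)]{rabinovich}
Rabinovich, M., A.~Ramdas, M.~Jordan, and M.~Wainwright (2017). Optimal rates and tradeoffs in multiple testing. arXiv:1705.05391.

\bibitem[Ren and Barber(2024)]{ren}
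Ren, Z. and R.~F. Barber (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. \emph{Journal of the Royal Statistical Society B} 86, 122--154.

\bibitem[Sun and Cai(2007)]{suncai}
Sun, W. and T.~T. Cai (2007). Oracle and adaptive compound decision rules for false discovery rate control. \emph{Journal of the American Statistical Association} 102, 901--912.

\bibitem[Wadekar and Soloff(2026)]{wadekar}
Wadekar, A. and J.~Soloff (2026). Calibration without labels in multiple testing. arXiv:2606.19737.

\bibitem[Wang and Ramdas(2022)]{wang}
Wang, R. and A.~Ramdas (2022). False discovery rate control with e-values. \emph{Journal of the Royal Statistical Society B} 84, 822--852.

\bibitem[Yang et~al.(2021)]{yang}
Yang, C.-Y., L.~Lei, N.~Ho, and W.~Fithian (2021). BONuS: multiple multivariate testing with a data-adaptive test statistic. arXiv:2106.15743.

\bibitem[Zhao(2019)]{zhao}
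Zhao, Z. (2019). Where to find needles in a haystack? arXiv:1910.02597.

\end{thebibliography}
\end{document}
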